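\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qc}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf How shallow can a certificate\\ for encrypted least squares be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server that solves a least squares problem under homomorphic encryption cannot see whether the data are well conditioned. It can only return polynomial inequalities for the client to check. We ask how large their degree must be.

The client may combine $m$ inequalities by any Boolean rule in order to distinguish $\lambda_{\min}\geq\gamma$ from $\lambda_{\min}\leq1$ for a $\nu\times\nu$ Gram matrix, of which only a bound $K$ on the spectral norm is known. Arithmetic is exact. Let $b=(K-1)/(\gamma-1)$ and $\omega=2\artanh(b^{-1/2})$. For $m,b\geq2$ and $mb=\nu^{o(1)}$, we prove that the least degree is $(1+o(1))\ln(\nu)/\omega$. One Chebyshev trace inequality attains this value, and randomization halves it asymptotically. The order $\sqrt b\log\nu$ remains optimal whenever $mb^3\leq\nu^{1/2-\eta}$ for a fixed $\eta>0$. At fixed condition number and relative accuracy, solving has bounded degree, whereas certifying the solution with $\nu^{o(1)}$ inequalities does not.
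\end{abstract}

\section{Introduction}

Adamek, Binfet, Schl\"uter, and Schulze Darup~\cite{Adamek} proposed an encrypted system identification service that inverts the data matrix iteratively. Its error bound requires a lower bound on the smallest eigenvalue of a Gram matrix. The server therefore evaluates both sides of a trace--determinant inequality, and the client compares them after decryption. This test is only sufficient, and it rejects one of the three examples in~\cite{Adamek} although the result is accurate. The authors name tighter certificates as a future direction.

We ask what the best certificate is. Multiplications are expensive for the server, but comparisons and Boolean logic are almost free for the client. Can the server save multiplicative depth by returning more inequalities?

\textbf{Related works and our contributions.\quad}
The test in~\cite{Adamek} uses an eigenvalue bound from~\cite{Merikoski}. Results such as~\cite{Yamamoto} optimize eigenvalue bounds for prescribed traces, whereas we optimize over all polynomials of a given degree. Chebyshev filters for extreme eigenvalues are classical~\cite{KW}, and there are lower bounds on the number of matrix--vector queries~\cite{SER}. The latter do not cover a server that multiplies matrices.

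For diagonal matrices, a certificate with one inequality represents an intersection of halfspaces in sign. The degree of such representations is closely tied to rational approximation~\cite{BRS,Sherstov09,Sherstov14}. These lower bounds use duality and averaging, which exploit that the admissible polynomials form a convex cone. Convexity is lost for two inequalities. One can pass to the product of the $m$ polynomials, but this costs a factor $m$ in the degree. Tools for several threshold functions exist in Gaussian space~\cite{KM}, and related tools give lower bounds for testing~\cite{DKLP}. They control small perturbations, while we must move an eigenvalue across its whole range.

We remove the factor $m$ and obtain the leading constant for deterministic and for randomized certificates, in the range stated in the abstract (Theorem~\ref{thm:main}). The constructions are simple, and the contribution lies in the two lower bounds. The first shows that any few polynomials on a cube are \emph{simultaneously} almost constant, in relative terms, along some axis-parallel segment. The second shows that a polynomial of low degree rarely changes its sign when one outlier is planted in random data. We are not aware of earlier sharp bounds for this problem with more than one inequality.

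\textbf{Outline.\quad}
Section~\ref{sec:prelim} defines certificates and collects tools. Section~\ref{sec:main} determines their degree. Section~\ref{sec:impl} discusses circuits, identification data, and the limits of the results. Section~\ref{sec:num} revisits the parameters of~\cite{Adamek}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Basics on certificates}

To minimize $\|MZ-V\|_F$ for $M\in\R^{l\times\nu}$, the service in~\cite{Adamek} iterates $W_{k+1}=(2I-W_kM)W_k$ from $W_0=\alpha M^\top$. Its error bound assumes $\|I-\alpha M^\top M\|_2\leq p$ for a public $p\in(0,1)$. With
\[
H:=\frac{\alpha M^\top M}{1-p}\quad\text{and}\quad K:=\frac{1+p}{1-p},
\]
this reads $I\preceq H\preceq KI$. The choice of $\alpha$ ensures the upper inequality. The lower one is certified in~\cite{Adamek} by
\begin{equation}
\label{eq:old}
\det H\geq\left(\frac{\tr H}{\nu-1}\right)^{\nu-1}.
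\end{equation}
We work under the following assumption.

\begin{assum}
\label{ass:K}
The only prior knowledge about the symmetric matrix $H$ is $0\preceq H\preceq KI$. Arithmetic is exact.
\end{assum}

Fix a \emph{margin} $\gamma\in(1,K)$. We call $H$ \emph{good} if $\lambda_{\min}(H)\geq\gamma$ and \emph{bad} if $\lambda_{\min}(H)\leq1$. A \emph{test} of size $m$ and degree $d\geq1$ consists of real polynomials $c_1,\dots,c_m$ of degree at most $d$ in the entries of $H$, together with an arbitrary rule that accepts or rejects based on their signs in $\{-1,0,1\}$. The polynomials need not be functions of the eigenvalues.

A \emph{certificate} is a test that accepts every good and rejects every bad matrix. A \emph{randomized certificate} is a random test, drawn independently of $H$, that is correct with probability at least $2/3$ on each good or bad matrix. The least degrees for size $m$ are denoted by $d_{\mathrm{det}}$ and $d_{\mathrm{ran}}$. A circuit of multiplicative depth $k_{\mathrm{mul}}$ with input $H$ has degree at most $2^{k_{\mathrm{mul}}}$, so degree bounds imply depth bounds.

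We use the affine change of variables
\[
X:=\frac{(K+\gamma)I-2H}{K-\gamma},\qquad
\xi:=\frac{K+\gamma-2}{K-\gamma}.
\]
All eigenvalues of $X$ are at least $-1$. The matrix $H$ is good if they all lie in $[-1,1]$, and bad if one is at least $\xi$. With
\[
b:=\frac{K-1}{\gamma-1},\qquad
\omega:=\arcosh\xi=2\artanh\frac1{\sqrt b},
\]
the Chebyshev polynomial $T_d$ satisfies
\begin{equation}
\label{eq:growth}
\tfrac12e^{d\omega}\leq T_d(\xi)\leq e^{d\omega}.
\end{equation}
For $b\geq2$, we have $2/\sqrt b\leq\omega\leq3/\sqrt b$.

\subsection{Basics on polynomial inequalities}

Let $g$ be a real univariate polynomial of degree at most $D$ with $|g|\leq1$ on $[-1,1]$. The inequalities of Markov, Bernstein, and Chebyshev (see~\cite{BE}) state that
\begin{align}
|g'(y)|&\leq D^2 &&\text{for }y\in[-1,1],\label{eq:markov}\\
|g(\cos(\phi+\mathrm{i}h))|&\leq e^{Dh} &&\text{for }\phi\in\R,\ h\geq0,\label{eq:bernstein}\\
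|g(y)|&\leq T_D(y) &&\text{for }y\geq1.\label{eq:cheb}
\end{align}

Let $\Qc_n:=[-1,1]^n$. For $x$ uniform on $\Qc_n$ and a polynomial $c\neq0$ of degree at most $d$, Carbery and Wright~\cite[Thm.~8]{CW} proved
\[
\Pr[\,|c(x)|\leq\delta\|c\|_2\,]\leq C_0d\,\delta^{1/d}\quad\text{for all }\delta>0.
\]
Here, $\|c\|_2^2=\E\,c(x)^2$, and $C_0,C_1,\dots$ and $C$ denote absolute constants that are at least one. We also have $\Pr[\,|c(x)|\geq\sqrt{2n}\|c\|_2\,]\leq1/(2n)$. Take $\delta=(2C_0dn)^{-d}$ and $a=\delta\|c\|_2$. For $n\geq2$ and $1\leq d\leq n$, there is then an integer $\Lambda\leq C_1d\ln n$ with
\begin{equation}
\label{eq:range}
\Pr[\,a\leq|c(x)|<ae^\Lambda\,]\geq1-1/n.
\end{equation}

We write $x^{i\to y}$ for $x$ with its $i$-th entry replaced by $y$, and we define the sensitivity
\[
s(f,x):=\sum_{i=1}^n\max_{y\in[-1,1]}|f(x^{i\to y})-f(x)|.
\]
The following argument is standard for block sensitivity~\cite{NS} and $L_1$ influences~\cite{FHKL}.

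\begin{lem}
\label{lem:block}
Let $f$ be a polynomial of degree at most $D$ with $|f|\leq1$ on $\Qc_n$. Let $x^{(1)},\dots,x^{(q)}\in\Qc_n$ differ from $x\in\Qc_n$ in pairwise disjoint blocks of coordinates. Then,
\[
\Big|\sum_{k=1}^q\big(f(x^{(k)})-f(x)\big)\Big|\leq2D^2.
\]
In particular, $s(f,x)\leq4D^2$.
\end{lem}

\begin{proof}
Apply each of the $q$ modifications independently with probability $t$. A monomial meets at most $D$ blocks. Hence, the expectation of $f$ is a polynomial in $t$ of degree at most $D$, bounded by one on $[0,1]$. Its derivative at zero is the displayed sum, and~\eqref{eq:markov} gives the bound. For the second claim, use single coordinates and treat positive and negative differences separately.
\end{proof}

\section{Certificates of minimal degree}
\label{sec:main}

\subsection{Two Chebyshev certificates}

We begin with the upper bounds, which use the familiar Chebyshev filter.

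\begin{lem}
\label{lem:upper}
If $T_d(\xi)>2\nu-1$, then accepting exactly when
\begin{equation}
\label{eq:new}
\tr T_d(X)<T_d(\xi)-(\nu-1)
\end{equation}
is a certificate of size one. Let $G\in\R^{\nu\times\nu}$ have independent standard normal entries. If $T_d(\xi)\geq3\sqrt\nu$, then accepting exactly when
\begin{equation}
\label{eq:newrand}
-\sqrt\nu<\tr\big(G^\top T_d(X)\big)<\sqrt\nu
\end{equation}
is a randomized certificate of size two.
\end{lem}

\begin{proof}
For good $H$, the eigenvalues of $T_d(X)$ lie in $[-1,1]$. For bad $H$, one is at least $T_d(\xi)$ and the others are at least $-1$. This proves the first claim.

The trace in~\eqref{eq:newrand} is a centered normal variable with standard deviation $\|T_d(X)\|_F$. This is at most $\sqrt\nu$ for good $H$ and at least $3\sqrt\nu$ for bad $H$. The acceptance probabilities are thus above $0.68$ and below $0.27$, respectively.
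\end{proof}

\subsection{Deterministic certificates}

For the lower bounds, we restrict to $X=\diag(x)$. Every $x\in\Qc_\nu$ is then good, and every $x^{i\to\xi}$ is bad. We look for such a pair on which all signs agree.

The difficulty is that each $c_j$ may be tiny at the points where the others are large. As in polynomial proofs of plank theorems~\cite{GKP}, we first maximize the product. We then recover the individual factors through logarithmic derivatives.

\begin{lem}
\label{lem:flat}
Let $c_1,\dots,c_m$ be polynomials of degree at most $d$ in $n$ variables. Let $D:=md$ and $n\geq128D^6$. Then, there exist $x\in\Qc_n$ and an index $i$ such that
\[
|c_j(x^{i\to y})-c_j(x)|\leq\frac{256D^6}{n}\,|c_j(x)|
\]
for all $j$ and all $y\in[-1,1]$. Moreover, $c_j(x)\neq0$ unless $c_j$ is the zero polynomial.
\end{lem}

\begin{proof}
Discard zero polynomials, and let $P$ be the product of the others. After scaling one factor, we have $\max_{\Qc_n}|P|=P(x^\ast)=1$ for some $x^\ast\in\Qc_n$.

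\emph{Step 1: a subcube on which $P$ is large.}
Choose $4D^2$ disjoint blocks of $r:=\lfloor n/(4D^2)\rfloor\geq n/(8D^2)$ coordinates each. Let $x^{(k)}$ minimize $P$ among the points of $\Qc_n$ that agree with $x^\ast$ outside block $k$. Lemma~\ref{lem:block} gives
\[
\sum_k\big(1-P(x^{(k)})\big)\leq2D^2.
\]
Hence, $P(x^{(k)})\geq1/2$ for some $k$. Fix all coordinates outside this block at their values in $x^\ast$. From now on, the polynomials have $r$ variables and
\begin{equation}
\label{eq:half}
1/2\leq P\leq1\quad\text{on }\Qc_r.
\end{equation}
In particular, each $c_j$ has a constant nonzero sign on $\Qc_r$.

\emph{Step 2: the factors have bounded logarithmic derivatives.}
Fix $x\in\Qc_r$. By~\eqref{eq:half}, the polynomial $t\mapsto P(tx)-3/4$ is bounded by $1/4$ on $[-1,1]$. Write a complex zero of $t\mapsto P(tx)$ as $\zeta=\cos(\phi+\mathrm{i}h)$ with $h\geq0$. Then~\eqref{eq:bernstein} yields $e^{Dh}\geq3$, so $h\geq1/D$. For $t\in[0,1)$, we obtain
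\[
|\zeta-t|^2=(\cos\phi-t\cosh h)^2+(1-t^2)\sinh^2h
\geq\frac{1-t^2}{D^2}.
\]
The polynomial $t\mapsto c_j(tx)$ has at most $d$ zeros, and they are all of this kind. Therefore,
\[
R_t(x):=\frac{\partial_t[c_j(tx)]}{c_j(tx)}
\quad\text{obeys}\quad
|R_t(x)|\leq A_t:=\frac{dD}{\sqrt{1-t^2}}.
\]

\emph{Step 3: the logarithms have bounded sensitivity.}
Put $P_t(x):=P(tx)$ and $N_t:=R_tP_t$. Since $c_j$ divides $P$, the function $N_t$ is a polynomial in $x$ of degree at most $D$. It is bounded by $A_t$ on $\Qc_r$. Lemma~\ref{lem:block}, applied to $N_t/A_t$ and to $4P_t-3$, gives
\[
s(N_t,x)\leq4D^2A_t\quad\text{and}\quad s(P_t,x)\leq D^2.
\]
For $x,x'\in\Qc_r$, we have the identity
\begin{align*}
P_t(x')\big(R_t(x')-R_t(x)\big)&=N_t(x')-N_t(x)\\
&\quad-R_t(x)\big(P_t(x')-P_t(x)\big).
\end{align*}
As $P_t\geq1/2$, it follows that $s(R_t,x)\leq10D^2A_t$. Now,
\[
\ln|c_j(x)|=\ln|c_j(0)|+\int_0^1R_t(x)\,\mathrm{d}t.
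\]
Hence, $s(\ln|c_j|,x)\leq5\pi dD^3$, and summation over $j$ gives
\[
\sum_js(\ln|c_j|,x)\leq16D^4.
\]

Fix any $x\in\Qc_r$. For one of the $r$ coordinates $i$, we thus have
\[
\left|\ln\frac{c_j(x^{i\to y})}{c_j(x)}\right|
\leq\frac{16D^4}{r}\leq\frac{128D^6}{n}\leq1
\]
for all $j$ and all $y\in[-1,1]$. The claim follows from $|e^u-1|\leq2|u|$ for $|u|\leq1$.
\end{proof}

We can now extrapolate each factor at its own degree $d$. The number of inequalities only enters through a polynomial prefactor.

\begin{thm}
\label{thm:det}
Under Assumption~\ref{ass:K}, every certificate of size $m$ and degree $d$ satisfies
\begin{equation}
\label{eq:detbound}
256\,(md)^6\,T_d(\xi)\geq\nu.
\end{equation}
\end{thm}

\begin{proof}
Suppose that~\eqref{eq:detbound} fails. Apply Lemma~\ref{lem:flat} with $n=\nu$ to the restrictions of the $c_j$ to diagonal $X$. For each nonzero restriction, the function
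\[
y\mapsto c_j(x^{i\to y})/c_j(x)-1
\]
is a polynomial of degree at most $d$. By~\eqref{eq:cheb}, its absolute value at $\xi$ is at most $256(md)^6T_d(\xi)/\nu<1$. Thus, all signs agree at the good point $x$ and the bad point $x^{i\to\xi}$, which is a contradiction.
\end{proof}

If $m$ is small and $b$ is large, the product alone gives a better bound.

\begin{lem}
\label{lem:prod}
Under Assumption~\ref{ass:K}, every certificate of size $m$ and degree $d$ satisfies, with $D:=md$,
\begin{equation}
\label{eq:prodbound}
4D(1+\ln D)\,T_D(\xi)^2\geq\nu.
\end{equation}
\end{lem}

\begin{proof}
We may assume $D\leq\nu/2$. Let $P$ be the product of the nonzero restrictions to diagonal $X$, and expand
\[
P(x^{i\to y})=a_{i0}(x)+\sqrt2\sum_{k=1}^Da_{ik}(x)T_k(y).
\]
Under the product arcsine measure, Parseval's identity gives
\[
\E\sum_ka_{ik}^2=\E P^2,\qquad
\sum_i\E\sum_kk\,a_{ik}^2\leq D\,\E P^2.
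\]
Hence, for some $x$ and $i$, the numbers $a_k:=a_{ik}(x)$ are not all zero and satisfy $\sum_kka_k^2\leq(D/\nu)\sum_ka_k^2$. As $D/\nu\leq1/2$, this implies $0<\sum_ka_k^2\leq2a_0^2$. For $y\in[-1,\xi]$, the Cauchy--Schwarz inequality now gives
\[
|P(x^{i\to y})-a_0|^2\leq\frac{4D(1+\ln D)\,T_D(\xi)^2}{\nu}\,a_0^2.
\]
If~\eqref{eq:prodbound} fails, $P$ has no zero on this segment. All signs then agree at its good and its bad end.
\end{proof}

\subsection{Randomized certificates}

The point in Lemma~\ref{lem:flat} depends on the test, so it cannot be used against randomization. We need a statement about typical points instead.

The next lemma is a continuous relative of the Gotsman--Linial problem on the average sensitivity of threshold functions~\cite{GL,Kane}. Its dimension count at the middle degree is in the spirit of Smolensky~\cite{Smolensky}. We recall commutators with the degree filtration being used for that problem, but have no reference at hand. We claim no priority for the lemma and include a full proof.

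\begin{lem}
\label{lem:sign}
Let $n\geq2$ and $1\leq d\leq n$. Let $x\in\Qc_n$, $i\in\{1,\dots,n\}$, and $y\in[-1,1]$ be independent and uniform. Every polynomial $c$ of degree at most $d$ satisfies
\[
\Pr[\,c(x)\,c(x^{i\to y})<0\,]\leq\sigma:=\frac{C_2d^3\ln^2n}{\sqrt n}.
\]
\end{lem}

\begin{proof}
Assume $c\neq0$. Draw two independent uniform points $x^0,x^1\in\Qc_n$ and put
\[
f(z):=c(x_1^{z_1},\dots,x_n^{z_n})\quad\text{for }z\in\{0,1\}^n.
\]
This function has degree at most $d$ on the Boolean cube. Its values at a uniform ordered pair of neighbors, averaged over $x^0,x^1$, have the law of $(c(x),c(x^{i\to y}))$.

Fix $x^0,x^1$. On $\R^{\{0,1\}^n}$, let $F:=\diag(f)$, and let $\Pi$ be the orthogonal projection onto the functions of degree at most $k:=\lfloor(n-1)/2\rfloor$. We use the standard estimates
\[
\frac{2^N}{\sqrt{2N+2}}\leq\binom N{\lfloor N/2\rfloor}\leq\frac{2^N}{\sqrt N}.
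\]
The range of $(I-\Pi)F\Pi$ lies in the span of the characters of degrees $k+1,\dots,k+d$. Hence, the commutator
\[
\Gamma:=F\Pi-\Pi F=(I-\Pi)F\Pi-\Pi F(I-\Pi)
\]
has rank at most $2d\,2^n/\sqrt n$. Its entries are
\[
\Gamma_{zz'}=\big(f(z)-f(z')\big)\Pi_{zz'}.
\]
If $z$ and $z'$ differ exactly in coordinate $i$, then
\[
\Pi_{zz'}=2^{-n}\sum_{|S|\leq k}(-1)^{|S\cap\{i\}|}
=2^{-n}\binom{n-1}{k}\geq\frac1{\sqrt{8n}}.
\]

Take $a$ and $\Lambda$ from~\eqref{eq:range}. For $u=0,\dots,\Lambda-1$, let
\[
B_u:=\{z: ae^u\leq|f(z)|<ae^{u+1}\}.
\]
Fix $u,v$ and put $h:=ae^{\max\{u,v\}}$. Since $\|\Pi\|_2=1$, the block of $\Gamma$ indexed by $B_u\times B_v$ has spectral norm at most $2eh$. By the rank bound, its squared Frobenius norm is at most $8e^2h^2d\,2^n/\sqrt n$.

Each pair of neighbors in this block with opposite signs contributes at least $h^2/(8n)$. Such pairs therefore form a fraction of at most $64e^2d/\sqrt n$ of all $n2^n$ ordered pairs of neighbors. We sum over $u,v$ and average over $x^0,x^1$. The pairs outside all blocks have probability at most $2/n$ by~\eqref{eq:range}. In total, we obtain $64e^2d\Lambda^2/\sqrt n+2/n$, which proves the claim.
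\end{proof}

Applying the lemma to all level sets turns it into a bound on relative changes, which can be extrapolated.

\begin{thm}
\label{thm:ran}
Let $\nu\geq2$, and let $x\in\Qc_\nu$ and the index $i$ be independent and uniform. Every polynomial $c$ of degree at most $d$, where $d\geq1$, satisfies
\begin{equation}
\label{eq:planted}
\Pr[\,\sgn c(x^{i\to\xi})\neq\sgn c(x)\,]
\leq\frac{Cd^6\ln^3(\nu)\,T_d(\xi)}{\sqrt\nu}.
\end{equation}
Under Assumption~\ref{ass:K}, every randomized certificate of size $m$ and degree $d$ thus satisfies
\begin{equation}
\label{eq:ranbound}
3C\,m\,d^6\ln^3(\nu)\,T_d(\xi)\geq\sqrt\nu.
\end{equation}
\end{thm}

\begin{proof}
We may assume $c\neq0$ and $d\leq\nu$. Let $y$ and $\sigma$ be as in Lemma~\ref{lem:sign} with $n=\nu$, and write $x':=x^{i\to y}$. Take $a$ and $\Lambda$ from~\eqref{eq:range}.

Let $Y$ be the measure of the set of $u\in[0,\Lambda]$ for which $ae^u$ lies strictly between $|c(x)|$ and $|c(x')|$. For each such $u$, one of the polynomials $c\pm ae^u$ has opposite signs at $x$ and $x'$. Hence, $\E Y\leq2\Lambda\sigma$.

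Outside an event of probability $2/\nu+\sigma$, the values $c(x)$ and $c(x')$ have the same sign and both lie in the range~\eqref{eq:range}. In that case, $Y=|\ln(c(x')/c(x))|$. Put
\[
g(y):=c(x^{i\to y})/c(x)-1,
\]
which is defined almost surely, and let $\theta\in(0,1]$. As $e^{\theta/2}-1\leq\theta$, we find
\[
\Pr[\,|g(y)|>\theta\,]\leq\frac2\nu+\sigma+\frac{4\Lambda\sigma}{\theta}
\leq\frac{C_3d^4\ln^3\nu}{\theta\sqrt\nu}.
\]

Now fix $x$ and $i$ such that $\max_{[-1,1]}|g|>2\theta$. By~\eqref{eq:markov}, we have $|g|>\theta$ on a subinterval of length $1/(2d^2)$. It contains $y$ with probability $1/(4d^2)$. Consequently,
\[
\Pr\Big[\max_{[-1,1]}|g|>2\theta\Big]
\leq\frac{4C_3d^6\ln^3\nu}{\theta\sqrt\nu}.
\]
Choose $\theta:=1/(4T_d(\xi))$. Outside this event, \eqref{eq:cheb} gives $|g(\xi)|\leq1/2$, so the signs agree. This proves~\eqref{eq:planted}.

A randomized certificate accepts $x$ with probability at least $2/3$, and $x^{i\to\xi}$ with probability at most $1/3$. Some sign must therefore differ with probability at least $1/3$. Conditioning on the test and taking a union bound yields~\eqref{eq:ranbound}.
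\end{proof}

The same union bound applies to any test that rejects all bad matrices. Its probability of accepting the random good matrix is at most $m$ times the right-hand side of~\eqref{eq:planted}. When this quantity is small, false rejections are the rule under this distribution.

\subsection{The optimal degree}

We can now answer the question from the introduction.

\begin{thm}
\label{thm:main}
Let Assumption~\ref{ass:K} hold and let $\nu\to\infty$. The parameters $m\geq2$ and $b\geq2$ may depend on $\nu$, and $\eta>0$ is fixed.
\begin{enumerate}
\item If $mb=\nu^{o(1)}$, then
\[
d_{\mathrm{det}}=(1+o(1))\frac{\ln\nu}{\omega},\quad
d_{\mathrm{ran}}=(1+o(1))\frac{\ln\nu}{2\omega}.
\]
\item If $mb^3\leq\nu^{1/2-\eta}$, then $d_{\mathrm{det}}$ and $d_{\mathrm{ran}}$ are both $\Theta(\sqrt b\log\nu)$.
\item If $m$ is fixed and $b\leq\nu^{2-\eta}$, then $d_{\mathrm{det}}=\Theta(\sqrt b\log\nu)$.
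\end{enumerate}
The implied constants depend only on $\eta$, and in the last case also on $m$. The upper bounds on $d_{\mathrm{det}}$ are attained with one inequality.
\end{thm}

\begin{proof}
Lemma~\ref{lem:upper} and~\eqref{eq:growth} give
\[
d_{\mathrm{det}}\leq\frac{\ln(4\nu)}{\omega}+1,\qquad
d_{\mathrm{ran}}\leq\frac{\ln(6\sqrt\nu)}{\omega}+1.
\]
For the lower bounds, we may assume $d\leq\ln(\nu)/\omega$, and hence $d\leq\sqrt b\ln\nu$.

In the first case, the prefactors of $T_d(\xi)$ in~\eqref{eq:detbound} and~\eqref{eq:ranbound} are $\nu^{o(1)}$. We obtain $e^{d\omega}\geq\nu^{1-o(1)}$ and $e^{d\omega}\geq\nu^{1/2-o(1)}$, respectively.

In the second case, \eqref{eq:ranbound} gives $e^{d\omega}\geq\nu^{\eta-o(1)}$. This covers deterministic certificates as well.

In the third case, \eqref{eq:prodbound} gives $e^{2md\omega}\geq\nu^{\eta/2-o(1)}$. Finally, $\omega=\Theta(b^{-1/2})$.
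\end{proof}

\subsection{Certifying versus solving}

One might try to avoid these bounds by certifying the computed solution instead of the eigenvalue. Absorb the scaling into the data, so that $H=M^\top M$. For a vector $V$ with $\|V\|_{\max}\leq1$, put $g:=M^\top V$ and $Z^\ast:=H^{-1}g$. Let
\[
\kappa:=\sqrt{K/\gamma},\qquad
\xi_0:=\frac{K+\gamma}{K-\gamma},\qquad
\omega_0:=2\artanh\frac1\kappa,
\]
so that $\xi_0=\cosh\omega_0$. The classical Chebyshev solver
\[
\hat Z=H^{-1}\big(I-T_d(X)/T_d(\xi_0)\big)g
\]
is a polynomial of degree $d$ in $(H,g)$. On good data, it has relative error at most $\epsilon$ once $d\geq\ln(2/\epsilon)/\omega_0$, whatever the dimension.

\begin{thm}
\label{thm:acc}
Let Assumption~\ref{ass:K} hold, let $\epsilon\in(0,1)$, and let $\hat Z$ be any polynomial map of $(H,g)$. Consider a test of size $m$ and degree $d$ in $(H,g)$. Suppose that it accepts whenever $H$ is good, and that it accepts data with $H\succ0$ only if
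\[
\|\hat Z-Z^\ast\|_2\leq\epsilon\|Z^\ast\|_2.
\]
Then, $256(md)^6T_d(\xi_0)\geq\nu$. In particular, for fixed $\kappa$ and $m=\nu^{o(1)}$, we have $d\geq(1-o(1))\ln(\nu)/\omega_0$.
\end{thm}

\begin{proof}
For $\delta\in(0,1]$ and $\lambda_i\in[\delta^2,K]$, take $M=\diag(\sqrt{\lambda_i})$ and $V_i=\delta/\sqrt{\lambda_i}$. All entries of $g$ then equal $\delta$. On this family, $\hat Z$ is bounded independently of $\delta$. If some $\lambda_i$ equals $\delta^2$, then $\|Z^\ast\|_2\geq1/\delta$.

Fix $\delta$ so small that all such data violate the error bound and must be rejected. Since $g$ is constant, the proof of Theorem~\ref{thm:det} applies, with $\xi$ replaced by the image of $\delta^2$ under the change of variables. This image lies in $(1,\xi_0)$, where $T_d$ is increasing. The asymptotic claim follows as in Theorem~\ref{thm:main}.
\end{proof}

In this regime, certifying even a crude solution requires asymptotically at least the degree that the Chebyshev solver needs for relative accuracy $1/\nu$.

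\section{Implementation Details}
\label{sec:impl}

\subsection{Circuits}

The recursion $Y_0:=X$, $Y_{k+1}:=2Y_k^2-I$ yields $Y_k=T_{2^k}(X)$ with one matrix product and one level per step. For~\eqref{eq:new}, the server returns a single trace. In the first regime of Theorem~\ref{thm:main} and for large $\nu$, no certificate saves more than one level over this circuit. Here, we count products of ciphertexts once $H$ is available.

\subsection{Identification data}

The lower bounds only need an affine family of commuting matrices with many free eigenvalues. Such a family also occurs for the Hankel regressors of transfer function identification.

Take denominator degree $n$, numerator degree $n-1$, and $3n$ samples, so that $\nu=2n$. The rows of $M$, indexed by $k=0,\dots,2n-1$, are
\[
\big(-\hat y(k),\dots,-\hat y(k+n-1),\,u(k),\dots,u(k+n-1)\big).
\]
Let $u$ be $n$-periodic. Let $\hat y(k+n)=-\hat y(k)$, with one nonzero sample in every $n$ steps. The mixed block of $M^\top M$ then vanishes. The output block is a multiple of the identity, which we choose so that it equals $\gamma I$ in $H$.

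The input block is circulant. It depends linearly on the powers of $u$ at $\lfloor n/2\rfloor+1>\nu/4$ frequencies. These can be chosen freely and are, up to scaling, its eigenvalues. Hence, Theorem~\ref{thm:main} remains true for certificates that only need to be correct on transfer function data.

\subsection{Limits of the results}

Some restriction on $m$ is necessary. A good and a bad matrix differ by at least $(\gamma-1)/\nu$ in some entry. Quantizing all entries therefore gives a certificate of degree one and size $O(\nu^3\lceil K/(\gamma-1)\rceil)$.

Some restriction on $b$ is necessary as well. For $\gamma>\nu^{1/k}$, the Newton-type test $\tr H^{-k}<1$ (cf.~\cite{Yamamoto}), multiplied by $(\det H)^k$, is a certificate of degree $k\nu$ for every $K$. For a fixed margin, the order $\sqrt b\log\nu$ thus cannot persist beyond $b\approx\nu^2$.

Finally, the particular scaling in~\cite{Adamek} guarantees $\tr H\leq K$, which is more than Assumption~\ref{ass:K}. The certificates of Lemma~\ref{lem:upper} remain valid under this promise. Our lower bounds then apply with $K/\nu$ in place of $K$, provided that $K/\nu>\gamma$, and they no longer match the upper bounds.

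\section{Numerical case study}
\label{sec:num}

\subsection{Setup}

We use the parameters of~\cite{Adamek}, namely $p=0.997$ and $\nu\in\{4,6,8\}$, so that $K=1997/3$. Our lower bounds are not informative in such small dimensions, but Lemma~\ref{lem:upper} applies. After $k$ squarings, \eqref{eq:new} is a certificate for every margin $\gamma<K$ with
\begin{equation}
\label{eq:margin}
\gamma>1+(K-1)\tanh^2\!\left(\frac{\arcosh(2\nu-1)}{2^{k+1}}\right).
\end{equation}
The values below come from this formula, not from encrypted experiments.

\subsection{Results}

\begin{table}[h]
\centering
\caption{Margins from~\eqref{eq:margin}, rounded up.}
\begin{tabular}{lcccc}
\toprule
Squarings $k$ & 5 & 6 & 7 & 8\\
\midrule
$\nu=4$ & 2.13 & 1.29 & 1.08 & 1.02\\
$\nu=6$ & 2.55 & 1.39 & 1.10 & 1.03\\
$\nu=8$ & 2.88 & 1.47 & 1.12 & 1.03\\
\bottomrule
\end{tabular}
\end{table}

For $\nu=8$, the test~\eqref{eq:old} rejects $H=\diag(40,\dots,40,385)$. This matrix has trace $665<K$, and $40^7\cdot385/95^7\approx0.90$. The margin of~\eqref{eq:old} therefore exceeds $40$. In contrast, seven squarings accept every $H$ with $\lambda_{\min}(H)\geq1.12$ and still reject every bad matrix. They can run alongside the twelve inversion steps used in~\cite{Adamek}, so the total depth does not grow.

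\section{Conclusions and Outlook}

We determined the asymptotically least degree of a conditioning certificate when the number of inequalities and the ratio $b$ are subpolynomial in the dimension and only a spectral norm bound is known. In this range, one Chebyshev trace is optimal among all Boolean combinations of polynomial inequalities, and randomization halves the degree. The order of the degree is unchanged in the wider ranges of Theorem~\ref{thm:main}.

Three questions remain open. Our bounds say nothing about $\sqrt\nu$ or more inequalities, although non-diagonal matrices may allow much stronger results. They concern the signs of the returned polynomials, and a client that processes exact values arbitrarily might do better. Lastly, the optimal degree under a trace promise is not determined here.

\end{document}
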